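# Sharp Recovery Thresholds for Constrained Mix Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many regression problems call for a solution that has few nonzero entries, occupies few groups and obeys a convex constraint. Mix hard thresholding pursuit (MixHTP) is known to approach such a solution when the restricted isometry constants $\delta_{3s}$ and $\Delta_{3S}$ are both below $1/3$, up to an uncontrolled error caused by the constraint. In this paper, we determine its exact recovery threshold. The effect of the constraint is measured by a finite modulus $L$, which is zero for the whole space and the non-negative orthant. MixHTP converges linearly, with no residual other than noise, if just one of the two constants, determined by the order of thresholding, is below $1/\sqrt{4+3L^2}$. This number is optimal for every $L$, for both orders and over all stepsize rules. Moreover, we give an $O(n\log n)$ selection rule that passes this threshold under a weaker isometry property, and a constraint-aware rule whose guarantee does not involve $L$.

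**Keywords:** Hard thresholding pursuit · Mix sparse structure · Convex constraint · Restricted isometry property · Sharp threshold

## 1 Introduction

Sparsity often occurs at two levels at once: a few genes act within a few pathways, or a portfolio holds a few stocks from a few industries [13, 18]. Suppose that $b=A\bar x+\varepsilon$ is observed, with $A\in\mathbb R^{m\times n}$, and that $[n]:=\{1,\dots,n\}$ is partitioned into groups $\mathcal G_1,\dots,\mathcal G_N$. Estimating $\bar x$ leads to the problem

$$\min_x\ \|Ax-b\|^2\quad\text{s.t. }x\in\mathcal M\cap\mathcal C,\tag{1}$$

where $\mathcal M$ consists of the vectors with at most $s$ nonzero entries in at most $S$ groups, and $\mathcal C$ is closed and convex.

Several methods are available when $\mathcal C=\mathbb R^n$. For plain sparsity, Foucart [9] proved that hard thresholding pursuit (HTP) converges if $\delta_{3s}<1/\sqrt3$; see [4] for joint sparsity. The projection onto $\mathcal M$ can be computed by dynamic programming [2, 19] and used in model-based recovery [3]. Sample complexity and minimax rates are studied in [6, 20]. The thresholding method of [20] attains the minimax rate for random noise if $\delta_{5s,3S}<0.11$, in the notation of Section 2, with iterates having up to $3s$ entries in $2S$ groups. Additional constraints are treated in [8, 17] for sets that are compatible with coordinate supports.

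For general $\mathcal C$, Hu, Hu, Yang and Zhang [13] introduced MixHTP. It thresholds entries and groups one after the other, and then solves a least squares problem over $\mathcal C$. For unit stepsize, their main result [13, Theorem 4.1] assumes $\max(\delta_{3s},\Delta_{3S})<1/3$ and gives

$$\|x^k-\bar x\|\le\rho\|x^{k-1}-\bar x\|+C\|\varepsilon\|+\frac{2\|e^k\|}{1-\delta_{2s}}+\frac{2\sqrt2\,\omega}{\sqrt{1-\delta_{2s}^2}},\qquad\rho<1.\tag{2}$$

Here $\omega$ is a perturbation parameter, and $e^k$ is the correction that makes the restriction of $\bar x$ to the current support feasible. Since $e^k$ is not estimated for general $\mathcal C$, (2) does not imply convergence even without noise.

We improve this theorem in three ways.

1. **The exact threshold.** We remove $\omega$ and absorb $e^k$ into the contraction through a modulus $L<\infty$. It suffices that $\delta_{3s}<1/\sqrt{4+3L^2}$ if entries are thresholded first, and that $\Delta_{3S}<1/\sqrt{4+3L^2}$ if groups are thresholded first (Theorem 4.1). No larger number works for all $s$, $S$ and group structures, even if both constants are bounded and the stepsizes are chosen freely (Theorem 5.1). For $\mathbb R^n$ and $\mathbb R^n_+$, the threshold is exactly $1/2$.
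2. **Passing the threshold.** A new $O(n\log n)$ rule, valid for arbitrary group sizes, keeps the iterates in $\mathcal M\cap\mathcal C$. It needs only $\delta_{3s,3S}<\sqrt{3/(10+7L^2)}$, where $\delta_{3s,3S}\le\min(\delta_{3s},\Delta_{3S})$. No bound on $\delta_{3s,3S}$ alone suffices for the original rules (Proposition 5.1).
3. **Removing the modulus.** For $q$ linear side constraints, as in enhanced indexation, allowing $q$ extra entries and $q+1$ extra groups gives a guarantee free of both $e^k$ and $L$ (Theorem 4.2).

Throughout, $\sharp\Gamma$ is the cardinality of $\Gamma$, $\mathcal G_\Lambda:=\bigcup_{j\in\Lambda}\mathcal G_j$, and $A_\Gamma$ is a column submatrix. The vector $x_\Gamma\in\mathbb R^n$ agrees with $x$ on $\Gamma$ and vanishes elsewhere. We write $\mathcal C_\Gamma:=\{x\in\mathcal C:\operatorname{supp}(x)\subseteq\Gamma\}$ and $t_+:=\max(t,0)$. The Euclidean and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$.

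Section 2 collects facts on restricted isometries, and Section 3 describes the algorithm and its selection rules. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 concludes.

## 2 Restricted Isometry Property

### 2.1 RIP, GRIP and Mix RIP

The following model-based version [3, 20] of the restricted isometry constant (RIC) [7] covers all the constants that we need.

**Definition 2.1.** *Let $\mathfrak M(a,a')$ be the family of subsets of $[n]$ that have at most $a$ elements and meet at most $a'$ groups. The mix RIC of $A$ is*
$$\delta_{a,a'}:=\max_{\Gamma\in\mathfrak M(a,a')}\|I-A_\Gamma^\top A_\Gamma\|_2 .$$
*The usual RIC is $\delta_a:=\delta_{a,N}$, and the group RIC is $\Delta_{a'}:=\delta_{n,a'}$.*

The next lemma is standard; its last part is a form of the Kantorovich inequality.

**Lemma 2.1.** *Let $\Gamma\in\mathfrak M(a,a')$, $\delta:=\delta_{a,a'}$, $\operatorname{supp}(h)\subseteq\Gamma$ and $\mu>0$. Then:*

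(i) $\|((I-\mu A^\top A)h)_\Gamma\|\le(|1-\mu|+\mu\delta)\|h\|$.

(ii) $\|(A^\top\varepsilon)_\Gamma\|\le\sqrt{1+\delta}\,\|\varepsilon\|$.

(iii) *If $\delta<1$, then* $\|Ah\|^2\ge\sqrt{1-\delta^2}\,\|h\|\,\|(A^\top Ah)_\Gamma\|$.

*Proof.* The spectrum of $A_\Gamma^\top A_\Gamma$ lies in $[1-\delta,1+\delta]$, which gives (i) and (ii). For (iii), let $g:=(A^\top Ah)_\Gamma$. Squaring $\|g-h\|\le\delta\|h\|$ yields
$$2\|Ah\|^2=2\langle g,h\rangle\ge\|g\|^2+(1-\delta^2)\|h\|^2\ge2\sqrt{1-\delta^2}\,\|g\|\|h\|.\qquad\square$$

### 2.2 Mix RIC for Gaussian Matrices

We record the usual union bound (cf. [3, 20]) with an explicit constant.

**Proposition 2.1.** *Let $A$ have independent $\mathcal N(0,1/m)$ entries. Let $\bar n:=\max_j\sharp\mathcal G_j$, $3S\le N$, $s\le S\bar n$ and $\kappa,t\in(0,1)$. Then $\delta_{3s,3S}<\kappa$ with probability at least $1-t$ if $m\ge34\kappa^{-2}H$, where*
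$$H:=3S\ln\frac{eN}{3S}+3s\ln\frac{eS\bar n}{s}+\ln\frac2t .$$

*Proof.* The family $\mathfrak M(3s,3S)$ has at most $\binom N{3S}\binom{3S\bar n}{3s}\le\frac t2e^H$ maximal members. For each, the singular values of $A_\Gamma$ lie within $\eta:=\sqrt{3s/m}+\sqrt{2H/m}$ of $1$, except with probability $2e^{-H}$ [10, Theorem 9.26]. Since $H\ge3s$, we have $\eta\le(1+\sqrt2)\kappa/\sqrt{34}<(\sqrt2-1)\kappa$. Hence $2\eta+\eta^2<\kappa$. □

## 3 Mix Hard Thresholding Pursuit

The algorithm depends on a selection rule $r\in\{0,1,2\}$, which maps a vector $y$ to a set $\Xi\in\mathfrak M(s,S)$.

> **Algorithm 1** (MixHTP)
>
> Choose $x^0\in\mathcal M$, a stepsize $\mu>0$ and a rule $r$. For $k=1,2,\dots$:
> 1. Set $y^k:=x^{k-1}+\mu A^\top(b-Ax^{k-1})$.
> 2. Apply rule $r$ to $y^k$ to obtain $\Xi^k$. Indices with $y^k_i=0$ may be discarded.
> 3. Set $x^k:=\arg\min\{\|Ax-b\|:x\in\mathcal C_{\Xi^k}\}$.

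As in [13], we assume $\mathcal C_{\Xi^k}\ne\emptyset$, which is automatic if $\mathbf 0\in\mathcal C$. If $x^0\notin\mathcal M$, our one-step estimates hold from $k=2$.

Give index $i$ the weight $w_i:=y_i^2$, and let $w(\Gamma):=\sum_{i\in\Gamma}w_i$. Ties are broken arbitrarily, and the $s$ heaviest indices of a set with fewer than $s$ elements are the whole set.

**Rule 0.** Let $\Phi$ consist of the $s$ heaviest indices. Let $\Xi$ be the union of the $S$ heaviest sets $\Phi\cap\mathcal G_j$.

**Rule 1.** Let $\Phi$ be the union of the $S$ heaviest groups. Let $\Xi$ consist of the $s$ heaviest indices of $\Phi$.

These rules give the algorithm of [13]. The perturbation $\omega$ used there acts only when $y^k=\mathbf 0$, where it amounts to a choice of tie-breaking.

The third rule couples the two budgets through a multiplier. Lagrangian relaxation has been used for other sparsity models in [12, 14]. Let $\mathcal G_j'$ consist of the $s$ heaviest indices of $\mathcal G_j$, and let $W(\Lambda)$ be the weight of the $s$ heaviest indices of $\mathcal G_\Lambda$. For $\lambda\ge0$, define

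$$\sigma_j(\lambda):=\sum_{i\in\mathcal G_j'}(w_i-\lambda)_+,\qquad\phi(\lambda):=s\lambda+\max_{\sharp\Lambda=S}\sum_{j\in\Lambda}\sigma_j(\lambda).\tag{3}$$

The function $\phi$ is convex. The indices defining $W(\Lambda)$ can be taken from the sets $\mathcal G'_j$, and $w_i\le\lambda+(w_i-\lambda)_+$. Therefore

$$w(T)\le\max_{\sharp\Lambda=S}W(\Lambda)\le\phi(\lambda)\quad\text{for all }T\in\mathfrak M(s,S).\tag{4}$$

**Rule 2.** Let $\lambda$ minimize $\phi$ on $[0,\infty)$, and call $\Lambda$ *active* if it attains the maximum in (3). Put $P_j:=\{i\in\mathcal G_j':w_i>\lambda\}$ and $P_\Lambda:=\bigcup_{j\in\Lambda}P_j$. Define $\bar P_\Lambda$ in the same way with $w_i\ge\lambda$. Among active sets, let $\Lambda^+$ minimize $\sharp P_\Lambda$ and let $\Lambda^-$ maximize $\sharp\bar P_\Lambda$.

- (a) If $\lambda=0$, set $\Lambda^*:=\Lambda^+$.
- (b) If $\lambda>0$ and $\sharp P_{\Lambda^-}\le s$, set $\Lambda^*:=\Lambda^-$.
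- (c) Otherwise, turn $\Lambda^-$ into $\Lambda^+$ by exchanging groups of their symmetric difference one pair at a time. Take consecutive sets with $\sharp P_{\Lambda_1}>s\ge\sharp P_{\Lambda_2}$, and let $\Lambda^*$ be the one with the larger $W$.

Let $\Xi$ consist of the $s$ heaviest indices of $\mathcal G_{\Lambda^*}$.

**Lemma 3.1.** *Rule 2 is well defined and takes $O(n\log n)$ arithmetic operations. In cases (a) and (b), $w(\Xi)=\phi(\lambda)$.*

*Proof.* The right derivative of $\phi$ at $\lambda$ is $s-\sharp P_{\Lambda^+}\ge0$. If $\lambda>0$, the left derivative is $s-\sharp\bar P_{\Lambda^-}\le0$. In case (a), $P_{\Lambda^+}$ has at most $s$ elements and weight $\phi(0)$. In case (b), there is an $s$-element set between $P_{\Lambda^-}$ and $\bar P_{\Lambda^-}$, and it has weight $\phi(\lambda)$. In case (c), the pair $\Lambda_1,\Lambda_2$ exists since $\sharp P_{\Lambda^-}>s\ge\sharp P_{\Lambda^+}$. Both sets are active, because every exchanged group has the $S$-th largest score $\sigma_j(\lambda)$.

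A one-sided derivative of $\phi$ costs $O(n)$ by linear-time selection. Bisection over the sorted values $0,w_1,\dots,w_n$ therefore finds, in $O(n\log n)$ operations, an interval that contains a minimizer and on which all $\sigma_j$ are affine. The sum of the $S$ largest of $N$ affine functions can be minimized on an interval in $O(N)$ operations [16]; we apply this to $\sigma_j(\lambda)+s\lambda/S$. The remaining steps only sort and count. □

Table 1 illustrates the difference between the rules.

Table 1: Selection from $y=(5,0,0,0\mid4,4,0,0\mid3,3,3,3)$ with $s=2$ and $S=1$.

| Rule | Retained entries | $w(\Xi)$ |
|---|---|---|
| 0 | $5$ | 25 |
| 1 | $3,3$ | 18 |
| 2 | $4,4$ | 32 |

None of these rules looks at $\mathcal C$. The constraint can be built into the selection when

$$\mathcal C=\{x\in\mathcal X:Dx\in\mathcal K\},\qquad\mathcal X\in\{\mathbb R^n,\mathbb R^n_+\},\quad D\in\mathbb R^{q\times n},\tag{5}$$

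with $\mathcal K$ closed and convex. The enhanced indexation model of [13] has this form with $q=2$. We use the perspective relaxation [11] and a two-level version of the Shapley–Folkman rounding applied to sparse programs in [1].

**Lemma 3.2.** *Let $\mathcal C$ be given by (5), with $\mathcal M\cap\mathcal C\neq\emptyset$. For any $y$, one convex program and two linear programs produce $z\in\mathcal C$ with*
$$\operatorname{supp}(z)\in\mathfrak M(s+q,S+q+1),\qquad\|z-y\|\le\operatorname{dist}(y,\mathcal M\cap\mathcal C).$$

*Proof.* Minimize $J(x,u):=\sum_i(x_i^2/u_i-2y_ix_i)$ subject to
$$x\in\mathcal C,\qquad0\le u_i\le v_j\le1\ \ (i\in\mathcal G_j),\qquad\sum_iu_i\le s,\qquad\sum_jv_j\le S,$$
where $x_i^2/0$ is $0$ if $x_i=0$ and $+\infty$ otherwise. The function $J$ is convex and lower semicontinuous, and $J(x,u)\ge\|x-y\|^2-\|y\|^2$ for $u\in[0,1]^n$. So a minimizer $(x,u,v)$ exists. Testing with support indicators shows that its value is at most $\operatorname{dist}(y,\mathcal M\cap\mathcal C)^2-\|y\|^2$.

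For each $j$ with $v_j>0$, multiply the block $(x_{\mathcal G_j},u_{\mathcal G_j},v_j)$ by $t_j/v_j$, where $t_j\in[0,1]$. Then $J$, $Dx$, $\sum u_i$ and $\sum v_j$ are linear in $t$. Minimize $J$ over $t$ while keeping the last three quantities fixed. There are $q+2$ equations, so an optimal vertex has at most $q+2$ fractional coordinates. If it has any, then at most $S-1$ coordinates equal $1$. Hence at most $S+q+1$ groups survive.

Now multiply each remaining pair $(x_i,u_i)$ with $u_i>0$ by $t_i/u_i$, where $t_i\in[0,1]$, and minimize $J$ while keeping $Dx$ and $\sum u_i$ fixed. By the same count, at most $s+q$ entries survive. The resulting vector $z$ lies in $\mathcal C$, and neither step increased $J$ or moved $u$ outside $[0,1]^n$. The distance bound follows. □

## 4 Convergence Analysis

This section proves the recovery guarantees, using the following notation.

**(H1)** We fix $\bar x\in\mathcal M\cap\mathcal C$ with $b=A\bar x+\varepsilon$ and put $T:=\operatorname{supp}(\bar x)$. As in [13], $e^k$ is the shortest vector with $\bar x_{\Xi^k}+e^k\in\mathcal C_{\Xi^k}$.

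**(H2)** With each rule we associate $\theta_r:=|1-\mu|+\mu\kappa_r$ and the following data.

| $r$ | $\mathfrak M_r$ | $\kappa_r$ | $\kappa_r'$ | $c_r$ |
|---|---|---|---|---|
| 0 | $\mathfrak M(s,N)$ | $\delta_{3s}$ | $\delta_{2s}$ | $1$ |
| 1 | $\mathfrak M(n,S)$ | $\Delta_{3S}$ | $\Delta_{2S}$ | $1$ |
| 2 | $\mathfrak M(s,S)$ | $\delta_{3s,3S}$ | $\delta_{2s,2S}$ | $1/3$ |

Note that $\mathfrak M_2\subseteq\mathfrak M_r$ and $\kappa_2\le\kappa_r$.

**Definition 4.1.** *The restriction modulus $L(\bar x,\mathcal C)$ is the least $L\ge0$ such that*
$$\operatorname{dist}(\bar x_\Xi,\mathcal C_\Xi)\le L\|\bar x_{\Xi^c}\|\quad\text{for all }\Xi\in\mathfrak M(s,S)\text{ with }\mathcal C_\Xi\ne\emptyset.$$

The modulus is always finite: there are finitely many sets $\Xi$, and $\bar x_{\Xi^c}=\mathbf 0$ implies $\bar x\in\mathcal C_\Xi$. It vanishes if $\mathcal C$ is stable under setting coordinates to zero, the class studied in [17]. This class includes $\mathbb R^n$, $\mathbb R^n_+$, boxes containing $\mathbf 0$ and centered $\ell_p$ balls.

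Three lemmas prepare the main theorem.

**Lemma 4.1** (Exchange). *Let rule $r$ select $\Xi$ from $y$. There is $\Phi\in\mathfrak M_r$ such that*

$$w(T\setminus\Xi)\le w(\Xi\setminus T)+c_r\,w(\Phi\setminus T).\tag{6}$$

*Proof.* Discarding indices of weight zero does not affect (6), so assume that none is discarded.

Let $r\in\{0,1\}$, and let $\Phi$ be the set in the definition of the rule. It is a heaviest member of $\mathfrak M_r$, so $w(T)\le w(\Phi)$. Also, $\Xi$ is a heaviest subset of $\Phi$ in $\mathfrak M_{1-r}$, so $w(T\cap\Phi)\le w(\Xi)$. Cancelling common indices gives
$$w(T\setminus\Phi)\le w(\Phi\setminus T),\qquad w((T\cap\Phi)\setminus\Xi)\le w(\Xi\setminus T).$$
Their sum is (6).

Let $r=2$. If $w(T)\le w(\Xi)$, take $\Phi=\emptyset$. Otherwise, (4) gives
$$\ell:=\phi(\lambda)-w(\Xi)\ge w(T)-w(\Xi)>0,$$
and we are in case (c) by Lemma 3.1. Write $\sharp P_{\Lambda_1}=s+p$ and $\sharp P_{\Lambda_2}=s-p'$, with $p\ge1$ and $p'\ge0$. Let $\Lambda_1\setminus\Lambda_2=\{j_1\}$ and $\beta:=\sigma_{j_1}(\lambda)$. Then $\beta$ is the smallest score in $\Lambda_1$, and $p+p'\le\sharp P_{j_1}\le s$.

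The set $P_{\Lambda_2}$ has weight $\phi(\lambda)-\lambda p'$. Removing the $p$ lightest indices of $P_{j_1}$ from $P_{\Lambda_1}$ leaves $s$ indices of total weight at least $\phi(\lambda)-\beta p/(p+p')$. Hence
$$\ell\le\lambda p'\qquad\text{and}\qquad\ell\le\frac{\beta p}{p+p'}.$$
In particular $p'\ge1$, and

$$\lambda p+\beta\ge\ell\Big(\frac p{p'}+1+\frac{p'}p\Big)\ge3\ell.\tag{7}$$

Since $w(T)>W(\Lambda_1)$, the set $T$ meets a group outside $\Lambda_1$. It therefore misses some group $j\in\Lambda_1$ entirely. The set $P_{\Lambda_1}\setminus T$ contains $P_j$ and has at least $p$ elements. Choose $\Phi$ with $P_j\subseteq\Phi\subseteq P_{\Lambda_1}\setminus T$ and $\sharp\Phi=\max(p,\sharp P_j)\le s$. Then $\Phi\in\mathfrak M_2$, and by (7),
$$w(\Phi\setminus T)=w(\Phi)\ge\lambda p+\sigma_j(\lambda)\ge3\ell\ge3\big(w(T)-w(\Xi)\big).$$
This is (6). □

The next lemma adapts an argument of [9]. Unlike the proof in [13], it estimates the losses of both thresholding stages together.

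**Lemma 4.2** (Thresholding). *In the setting of Lemma 4.1, let $v:=y-\bar x$ and $c:=c_r$. Then*
$$\|\bar x_{\Xi^c}\|^2\le\frac{2+c}{1+c}\Big(\|v_{T\cup\Xi}\|^2+c\|v_{T\cup\Phi}\|^2\Big).$$

*Proof.* Since $y=v$ outside $T$, the triangle inequality and (6) give
$$\|\bar x_{\Xi^c}\|\le\|v_{T\setminus\Xi}\|+\|y_{T\setminus\Xi}\|\le\|v_T\|+\big(\|v_{\Xi\setminus T}\|^2+c\|v_{\Phi\setminus T}\|^2\big)^{1/2}.$$
Now apply the Cauchy–Schwarz inequality in the form $(\alpha+\beta)^2\le\frac{2+c}{1+c}\big((1+c)\alpha^2+\beta^2\big)$. □

**Lemma 4.3** (Pursuit). *Suppose that $\mathcal C_\Xi\neq\emptyset$, $\Gamma:=T\cup\Xi\in\mathfrak M(a,a')$ and $\delta:=\delta_{a,a'}<1$. Then $\|Ax-b\|$ has a unique minimizer $x$ on $\mathcal C_\Xi$, and*
$$\|x-\bar x\|\le\frac{\operatorname{dist}(\bar x,\mathcal C_\Xi)}{\sqrt{1-\delta^2}}+\frac{\|\varepsilon\|}{\sqrt{1-\delta}}.$$

*Proof.* The matrix $A_\Gamma$ is injective, so $A\mathcal C_\Xi$ is closed and convex, and the minimizer exists and is unique. Let $\tilde x$ be the minimizer with $A\bar x$ in place of $b$. Projection onto $A\mathcal C_\Xi$ is nonexpansive, so
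$$\sqrt{1-\delta}\,\|x-\tilde x\|\le\|Ax-A\tilde x\|\le\|\varepsilon\|.$$
Put $h:=\tilde x-\bar x$ and $g:=(A^\top Ah)_\Gamma$. We may assume $h\ne\mathbf 0$, and then $g\ne\mathbf 0$. For every $z\in\mathcal C_\Xi$, optimality gives $\langle g,z-\tilde x\rangle\ge0$. By Lemma 2.1(iii),
$$\sqrt{1-\delta^2}\,\|h\|\|g\|\le\langle g,h\rangle\le\langle g,z-\bar x\rangle\le\|g\|\|z-\bar x\|.$$
Minimizing over $z$ and using the triangle inequality completes the proof. □

We can now state the main theorem.

**Theorem 4.1** (Stable recovery). *Let $\{x^k\}$ be generated by Algorithm 1 with rule $r\in\{0,1,2\}$, and suppose that $\delta:=\delta_{2s,2S}<1$. For $L\ge0$, put*
$$K:=\sqrt{\frac{(2+c_r)(1+L^2)}{(1+c_r)(1-\delta^2)}},\qquad\rho:=K\sqrt{\theta_2^2+c_r\theta_r^2},$$
$$C:=\mu K\sqrt{1+\delta+c_r(1+\kappa_r')}+\frac1{\sqrt{1-\delta}},\qquad\zeta_k:=\big(\|e^k\|-L\|\bar x_{(\Xi^k)^c}\|\big)_+ .$$
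*Then, for all $k\ge1$,*

$$\|x^k-\bar x\|\le\rho\|x^{k-1}-\bar x\|+C\|\varepsilon\|+\frac{\zeta_k}{\sqrt{1-\delta^2}}.\tag{8}$$

*If $L\ge L(\bar x,\mathcal C)$, then $\zeta_k=0$ for all $k$. Moreover, $\rho<1$ whenever $\kappa_r<1$ and*

$$|1-\mu|+\mu\kappa_r<\sqrt{\frac{1-\kappa_r^2}{(2+c_r)(1+L^2)}}.\tag{9}$$

*For $\mu=1$ and $r=0,1,2$, this condition reads, respectively,*

$$\delta_{3s}<\frac1{\sqrt{4+3L^2}},\qquad\Delta_{3S}<\frac1{\sqrt{4+3L^2}},\qquad\delta_{3s,3S}<\sqrt{\frac3{10+7L^2}}.\tag{10}$$

*Proof.* Write $\Xi:=\Xi^k$, $h:=x^{k-1}-\bar x$ and
$$v:=y^k-\bar x=(I-\mu A^\top A)h+\mu A^\top\varepsilon.$$
Let $\Phi\in\mathfrak M_r$ be given by Lemma 4.1. The sets $T$, $\Xi$ and $\operatorname{supp}(x^{k-1})$ belong to $\mathfrak M_2\subseteq\mathfrak M_r$. Apply Lemma 2.1(i) on $T\cup\Xi\cup\operatorname{supp}(x^{k-1})$ and Lemma 2.1(ii) on $T\cup\Xi$, and do the same with $\Phi$ in place of $\Xi$. This gives
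$$\|v_{T\cup\Xi}\|\le\theta_2\|h\|+\mu\sqrt{1+\delta}\,\|\varepsilon\|,\qquad\|v_{T\cup\Phi}\|\le\theta_r\|h\|+\mu\sqrt{1+\kappa_r'}\,\|\varepsilon\|.$$
By Lemma 4.2 and the triangle inequality in $\mathbb R^2$,
$$\|\bar x_{\Xi^c}\|\le\sqrt{\frac{2+c_r}{1+c_r}}\Big(\sqrt{\theta_2^2+c_r\theta_r^2}\,\|h\|+\mu\sqrt{1+\delta+c_r(1+\kappa_r')}\,\|\varepsilon\|\Big).$$
All vectors of $\mathcal C_\Xi$ are supported in $\Xi$, so
$$\operatorname{dist}(\bar x,\mathcal C_\Xi)=\big(\|\bar x_{\Xi^c}\|^2+\|e^k\|^2\big)^{1/2}\le\sqrt{1+L^2}\,\|\bar x_{\Xi^c}\|+\zeta_k.$$
Lemma 4.3 now yields (8). The assertion on $\zeta_k$ follows from Definition 4.1. Finally, $\theta_2\le\theta_r$ and $\delta\le\kappa_r$ give $\rho^2\le(2+c_r)(1+L^2)\theta_r^2/(1-\kappa_r^2)$, which is less than $1$ under (9). □

**Remark 4.1.** Take $r\in\{0,1\}$, $\mu\le1$ and $L=0$, so that $\zeta_k=\|e^k\|$. Then (8) improves [13, Theorem 4.1] term by term. Since $\theta_2\le\theta_{1-r}$, our rate is at most
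$$\sqrt{\frac{3(\theta_0^2+\theta_1^2)}{2(1-\delta_{2s}^2)}},\qquad\text{whereas the rate in [13] is}\qquad\frac{\sqrt2(\theta_0+\theta_1)}{\sqrt{1-\delta_{2s}^2}}.$$
The coefficients of $\|\varepsilon\|$ and $\|e^k\|$ are also smaller, and $\omega$ is absent. For $\mu>1$, see Remark 5.2.

**Remark 4.2.** For $L=0$, rule 2 requires $\delta_{3s,3S}<\sqrt{3/10}\approx0.548$. The exact projection onto $\mathcal M$ [2, 19] satisfies (6) with $c_r=0$, and the same proof then gives the bound $1/\sqrt{3+2L^2}$. At $L=0$ this is Foucart's constant $0.577$. Rule 2 gives up this small margin in order to avoid the dynamic program.

**Corollary 4.1** (Exact recovery). *Let $\varepsilon=\mathbf 0$, $\bar x\ne\mathbf 0$, and let (9) hold with $L=L(\bar x,\mathcal C)$. Then $x^k=\bar x$ whenever $\rho^k\|x^0-\bar x\|<\min_{i\in T}|\bar x_i|$.*

*Proof.* For such $k$, (8) forces $T\subseteq\operatorname{supp}(x^k)\subseteq\Xi^k$. Thus $\bar x\in\mathcal C_{\Xi^k}$, and Lemma 4.3 applies. □

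**Corollary 4.2** (Budget constraint). *Let $\mathcal C$ be a hyperplane $\{x:\mathbf 1^\top x=a\}$ or its intersection with $\mathbb R^n_+$. Suppose that any $S$ groups together contain at least $s$ indices, that $r\in\{1,2\}$, and that no index is discarded in step 2. Then (8) holds with $L=1$ and $\zeta_k=0$. For $\mu=1$, we have $\rho<1$ if $\Delta_{3S}<1/\sqrt7$ (rule 1) or $\delta_{3s,3S}<\sqrt{3/17}$ (rule 2).*

*Proof.* Here $\Xi:=\Xi^k$ has $s$ elements. Adding $\mathbf 1^\top\bar x_{\Xi^c}/s$ to each entry of $\bar x_\Xi$ on $\Xi$ gives a point of $\mathcal C_\Xi$. Since $\bar x$ is $s$-sparse, $\|e^k\|\le|\mathbf 1^\top\bar x_{\Xi^c}|/\sqrt s\le\|\bar x_{\Xi^c}\|$. □

**Corollary 4.3** (Gaussian matrices). *In the setting of Proposition 2.1, let $m\ge\frac{34}3(10+7L^2)H$. With probability at least $1-t$, rule 2 with $\mu=1$ satisfies (8) with $\rho<1$ and $\zeta_k=0$, simultaneously for all $\mathcal C$, $\bar x$ and $\varepsilon$ with $L(\bar x,\mathcal C)\le L$.*

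*Proof.* Apply Proposition 2.1 with $\kappa^2=3/(10+7L^2)$. □

For groups of equal size and bounded $L$, this sample size has order $S\ln(eN/S)+s\ln(eS\bar n/s)$. In comparison, [13, Corollary 4.3] requires order $(S\bar n)^2s^{-1}\ln(en/s)$.

The modulus can be large even for two linear inequalities. Lemma 3.2 removes it while keeping every iterate in $\mathcal C$.

**Theorem 4.2** (Constraint-aware recovery). *Let $\mathcal C$ be given by (5). Run Algorithm 1 with $\mu=1$ and $\Xi^k:=\operatorname{supp}(z^k)$, where $z^k$ is obtained from $y^k$ by Lemma 3.2. If $\hat\delta:=\delta_{3s+2q,\,3S+2q+2}<1/\sqrt5$, then $2\hat\delta/\sqrt{1-\hat\delta^2}<1$ and*
$$\|x^k-\bar x\|\le\frac{2\hat\delta}{\sqrt{1-\hat\delta^2}}\|x^{k-1}-\bar x\|+\frac3{\sqrt{1-\hat\delta}}\|\varepsilon\|.$$

*Proof.* Step 3 is feasible because $z^k\in\mathcal C_{\Xi^k}$. Let $v:=y^k-\bar x$. As usual for projected gradient methods (cf. [5, 10]), we square $\|z^k-y^k\|\le\|v\|$ to obtain $\|z^k-\bar x\|^2\le2\langle v,z^k-\bar x\rangle$. The set $T\cup\Xi^k\cup\operatorname{supp}(x^{k-1})$ lies in $\mathfrak M(3s+2q,3S+2q+2)$, so Lemma 2.1 gives
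$$\operatorname{dist}(\bar x,\mathcal C_{\Xi^k})\le\|z^k-\bar x\|\le2\|v_{T\cup\Xi^k}\|\le2\hat\delta\|x^{k-1}-\bar x\|+2\sqrt{1+\hat\delta}\,\|\varepsilon\|.$$
Lemma 4.3 completes the proof. □

**Remark 4.3.** Unless P = NP, no polynomial-time method can return $x\in\mathcal M\cap\mathcal C$ with $\|x-\bar x\|\le C\|\varepsilon\|$ for an absolute constant $C$ and all subspaces $\mathcal C$, even when $A=I$. To see this, we follow Natarajan's reduction [15] from exact cover. Let $D$ be the incidence matrix of a family of triples in a $3t$-element set. Take singleton groups, $s=S=t+1$, $b=(1,\mathbf 0)$ and
$$\mathcal C=\{(x_0,z):Dz=\eta x_0\mathbf 1\},\qquad0<\eta<1/(C\sqrt t).$$
An exact cover with indicator $\bar z$ gives $\bar x=(1,\eta\bar z)$ and $C\|\varepsilon\|<1$. The output must then have $x_0\ne0$, so its at most $t$ other nonzero entries identify an exact cover.

## 5 Sharpness Examples

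This section shows that the conditions for rules 0 and 1 cannot be relaxed. Ties are now broken in favor of the smaller index, and the stepsize may change at every iteration.

### 5.1 Optimality of the threshold

**Theorem 5.1** (Sharpness). *Let $r\in\{0,1\}$, $L\ge0$ and $1/\sqrt{4+3L^2}<\kappa<1$. There are a group structure, sparsity levels $s,S$, a matrix $A$, a set $\mathcal C\ni\mathbf 0$ defined by two linear inequalities, and $\bar x\in\mathcal M\cap\mathcal C$ such that:*

(i) $L(\bar x,\mathcal C)\le L$ *and* $\delta_{3s}=\Delta_{3S}<\kappa$.

(ii) *For $b=A\bar x$, $x^0=\mathbf 0$ and any positive stepsizes $\mu_1,\mu_2,\dots$, Algorithm 1 with rule $r$ satisfies $\|x^k-\bar x\|\ge1$ for all $k\ge1$.*

*For $L=0$, one may take $\mathcal C=\mathbb R^n$ or $\mathcal C=\mathbb R^n_+$.*

*Proof.* We arrange for one false group to displace part of the true support at both thresholding stages. Choose $\gamma\in(1/\sqrt2,1)$ such that

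$$\frac{1+8\gamma^2}{16+15L^2+8\gamma^2}<\kappa^2.\tag{11}$$

This is possible because the left side equals $1/(4+3L^2)$ at $\gamma=1/\sqrt2$. Next choose $p\in\mathbb N$ and $\alpha,\beta$ with

$$\alpha^2+p\beta^2=1,\qquad0<\beta<\alpha<\gamma,\qquad\beta\sqrt{p+r}<\gamma.\tag{12}$$

For $r=0$, take $p=1$ and $\alpha\in(1/\sqrt2,\gamma)$. For $r=1$, take $\alpha=1/\sqrt2$, $\beta=1/\sqrt{2p}$ and $p$ large.

*Step 1: groups and selection.* Let $s:=2p+5$, $S:=3$ and $n:=s+p+r$. Split $[n]$, in increasing order, into
$$\{1\},\quad\{2\},\quad B_1,\quad B_2,\quad F,\quad E=\{n-2,n-1,n\},$$
with $\sharp B_1=\sharp B_2=p$ and $\sharp F=p+r$. The four groups are $\{1\}$, $\{2\}$, $F$ and $B_1\cup B_2\cup E$. For $i=1,2$, let $M_i:=\{i\}\cup B_i$, and let $u_i$ be the unit vector equal to $\alpha$ at $i$ and to $\beta$ on $B_i$. Let $f$ be the unit vector supported on $F$ with equal positive entries.

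Consider a vector

$$y=Y_1u_1+Y_2u_2+\tfrac23\gamma f+y_E,\qquad0<Y:=\min(Y_1,Y_2)\le\tfrac23,\qquad\min_{l\in E}y_l\ge1.\tag{13}$$

Let $i$ satisfy $Y_i=Y$, with $i=2$ in case of a tie. By (12), the $p$ lightest indices are those of $B_i$. The lightest group is $\{i\}$, whether or not $B_i$ has been removed, since $\alpha Y<\frac23\gamma<1$. Rule 0 therefore removes $B_i$ and then $\{i\}$, while rule 1 removes $\{i\}$ and then $B_i$. Both select $[n]\setminus M_i$.

*Step 2: the Gram matrix.* In this step we work in $\mathbb R^{n-1}$. Choose unit vectors $t_1,t_2$ supported on $\{n-2,n-1\}$, with both entries positive and $\langle t_1,t_2\rangle=2/3$. Put
$$g_i:=u_i+Lt_i,\qquad d_i:=\tfrac13u_{3-i}-\tfrac23\gamma f,\qquad h_i:=g_i+d_i.$$
For $h_\pm:=h_1\pm h_2$ and $d_\pm:=d_1\pm d_2$, we compute
$$\frac{\|d_-\|^2}{\|h_-\|^2}=\frac{2/9}{8/9+2L^2/3}=\frac1{4+3L^2},\qquad\frac{\|d_+\|^2}{\|h_+\|^2}=\frac{1+8\gamma^2}{16+15L^2+8\gamma^2}.$$
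The vectors $h_\pm,d_\pm$ lie in the mutually orthogonal spaces
$$V_+:=\operatorname{span}\{u_1+u_2,\,t_1+t_2,\,f\},\qquad V_-:=\operatorname{span}\{u_1-u_2,\,t_1-t_2\}.$$
On $V_\pm$, let $Q$ be $\|d_\pm\|/\|h_\pm\|$ times the reflection taking $h_\pm/\|h_\pm\|$ to $d_\pm/\|d_\pm\|$. Let $Q$ vanish on the orthogonal complement. Then $Q$ is symmetric, $Qh_i=d_i$, and $\|Q\|_2<\kappa$ by (11). Hence $G:=I-Q$ is positive definite and $Gh_i=g_i$.

Let $\chi$ be the indicator of $\{n-2,n-1\}$. Choose $R\ge L+1$ so large that both nonzero entries of each $Rt_i$ are at least $L$, and define
$$\bar x':=u_1+u_2+R\chi,\qquad\xi_i:=\bar x'-h_i=\tfrac23u_{3-i}+\tfrac23\gamma f+R\chi-Lt_i.$$

*Step 3: the instance.* Write $x=(x',x_n)$. With $v:=\xi_1+g_1-G\bar x'$, set
$$A:=\begin{pmatrix}G^{1/2}&\mathbf 0\\ \eta v^\top&1\end{pmatrix},\qquad\bar x:=\big(\bar x',\ \eta^{-1}-\eta\langle v,\bar x'\rangle\big),\qquad X_i:=\big(\xi_i,\ \eta^{-1}-\eta\langle v,\xi_i\rangle\big).$$
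Take $\eta\in(0,1)$ so small that $\|I-A^\top A\|_2<\kappa$ and the last entries of $\bar x,X_1,X_2$ are at least $1$. Since $3s\ge n$ and $3S\ge4$, both $\delta_{3s}$ and $\Delta_{3S}$ equal $\|I-A^\top A\|_2$. Let
$$\mathcal C:=\{x:\langle Lt_i-L^2u_i,\ \bar x'-x'\rangle\ge0,\ i=1,2\}.$$
Then $\bar x\in\mathcal M\cap\mathcal C$, and $\mathcal C=\mathbb R^n$ if $L=0$.

*Step 4: the modulus.* Let $\Xi\subseteq[n]$ and $m_i:=\langle u_i,\bar x_{\Xi^c}\rangle\in[0,1]$. By Bessel's inequality, $m_1^2+m_2^2\le\|\bar x_{\Xi^c}\|^2$.

If $\Xi$ omits $n-2$ or $n-1$, then $\langle t_i,\bar x_{\Xi^c}\rangle\ge L\ge Lm_i$, so $\bar x_\Xi\in\mathcal C$. In particular $\mathbf 0\in\mathcal C$.

Otherwise, let $e$ be the non-negative multiple of $m_1t_1+m_2t_2$ with norm $L\sqrt{m_1^2+m_2^2}$. The inequality
$$(m_1+\tfrac23m_2)^2(m_1^2+m_2^2)\ge m_1^2(m_1^2+m_2^2+\tfrac43m_1m_2)$$
gives $\langle t_1,e\rangle\ge Lm_1$, and by symmetry $\langle t_2,e\rangle\ge Lm_2$. Hence $\bar x_\Xi-e\in\mathcal C_\Xi$ and $\|e\|\le L\|\bar x_{\Xi^c}\|$. This proves (i).

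*Step 5: the pursuit on $[n]\setminus M_i$ returns $X_i$.* The point $X_i$ vanishes on $M_i$. It lies in $\mathcal C$ because
$$\langle Lt_i-L^2u_i,h_i\rangle=0,\qquad\langle Lt_{3-i}-L^2u_{3-i},h_i\rangle=L^2/3.$$
Let $x\in\mathcal C$ vanish on $M_i$, and put $h:=\bar x'-x'$. Then $\langle u_i,h\rangle=1$ and $\langle Lt_i,h\rangle\ge L^2$. Thus $\langle g_i,h\rangle\ge1+L^2=\langle g_i,h_i\rangle$, that is, $\langle Gh_i,h-h_i\rangle\ge0$. Consequently,
$$\|Ax-b\|^2=h^\top Gh+\big(\eta^{-1}-\eta\langle v,x'\rangle-x_n\big)^2\ge h_i^\top Gh_i,$$
with equality exactly when $x=X_i$.

*Step 6: the iterates.* We have $b=(G^{1/2}\bar x',\eta^{-1})$, so $y^1=\mu_1(\xi_1+g_1,\eta^{-1})$. This is a positive multiple of a vector of the form (13). By Steps 1 and 5, $x^1\in\{X_1,X_2\}$.

If $x^{k-1}=X_i$, then $A^\top(b-AX_i)=(g_i,0)$, and
$$y^k=\Big(\mu_ku_i+\tfrac23u_{3-i}+\tfrac23\gamma f+R\chi+(\mu_k-1)Lt_i,\ (X_i)_n\Big).$$
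Since $R\ge L+1$, this has the form (13) for every $\mu_k>0$. By induction, $x^k\in\{X_1,X_2\}$ for all $k\geq1$, and $\|X_i-\bar x\|\ge\|u_i\|=1$. This proves (ii).

Finally, $\bar x,X_1,X_2$ are non-negative, so for $L=0$ the iterates are the same with $\mathcal C=\mathbb R^n_+$. □

**Remark 5.1.** The example can be made underdetermined. Replace $A$ by $\operatorname{diag}(A,A')$, where $A'$ is a wide matrix, acting on new groups, whose two constants are below $\kappa$. The vectors $y^k$ vanish on the new coordinates, which are therefore never selected.

**Remark 5.2.** Theorem 4.1 of [13] is stated for all $0<\mu<1/(1-\min(\delta_{3s},\Delta_{3S}))$, with $1-\mu$ where (9) has $|1-\mu|$. Our example with $L=0$ meets its hypothesis when $\mu$ is close to this upper limit, yet the iterates do not converge to $\bar x$. The stated range therefore needs correction for $\mu>1$, which (9) provides.

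### 5.2 Failure under the mix RIP alone

**Proposition 5.1.** *For each $r\in\{0,1\}$ and $\alpha\in(0,1)$, there is a noiseless instance with $\mathcal C=\mathbb R^n$ and $\delta_{3s,3S}\le4\alpha$ on which rule $r$, started from $\mathbf 0$ with any positive stepsizes, never selects an index of $\operatorname{supp}(\bar x)$.*

*Proof.* Fix an integer $p>\alpha^{-2}$ and let $S=1$. Take $s=p$ if $r=0$, and $s=1$ if $r=1$. The first group has $s$ orthonormal columns. Let $\bar x$ equal $1/\sqrt s$ on this group and vanish elsewhere, and let $b=A\bar x$. Add $p+1$ false columns $\alpha b+\sqrt{1-\alpha^2}f_i$, where the $f_i$ are orthonormal and orthogonal to the first group. These columns form singleton groups if $r=0$ and a single group if $r=1$.

A member of $\mathfrak M(3s,3)$ contains at most three false columns. Hence $\delta_{3s,3S}\le\sqrt3\alpha+2\alpha^2\le4\alpha$.

Suppose that $x^{k-1}$ is zero, or has a single nonzero entry $\alpha$ at a false index. Then $y^k$ is a positive multiple of a vector equal to $1/\sqrt s$ on the first group and to $\alpha$ on at least $p$ false indices. Since $\alpha\sqrt p>1$, rule $r$ selects exactly one false index, and the pursuit assigns it the value $\alpha$. The claim follows by induction. □

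## 6 Conclusions

We determined the restricted isometry threshold of MixHTP under a convex constraint. It equals $1/\sqrt{4+3L^2}$ for either order of thresholding, involves only one of the two isometry constants, and cannot be raised by tuning the stepsize. Below it, the iterates converge linearly up to the noise level and terminate finitely without noise. A Lagrangian selection rule passes this threshold under the mix RIP alone, and a constraint-aware rule removes $L$ at the price of a few extra entries and groups. We have not shown that the constants for these two new rules are optimal.
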